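\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}

\newcommand{\on}[1]{{\operatorname{#1}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{One gadget reduces the Ising model to matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huber and Law proved that a sample from the subgraphs world of the Ising
model can be extracted from a random matching of a graph of linear size.
The matching is perfect when the magnetic field is zero, and unrestricted
when the field is positive. This note gives a short proof of their
theorem. A single gadget, built from edges and triangles and checked by
one induction, handles every degree and every field. The input graph
needs no preprocessing, the new graph has maximum degree 3, and the sample
is the restriction of the matching to a fixed set of edges.
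\end{abstract}

\section{Introduction}

A Markov chain becomes a sampling algorithm once its mixing time has been
bounded. Jerrum and Sinclair used canonical paths to obtain such bounds
for matchings~\cite{js89} and for the subgraphs world of the ferromagnetic
Ising model~\cite{js93}. Huber and Law~\cite{huberlaw} connected these two
successes by reducing the second sampling problem to the first.

The relationship between the models is older than these algorithms.
Fisher~\cite{fisher} turned the zero field Ising model into a perfect
matching problem by expanding each node into a chain of triangles.
Heilmann and Lieb~\cite{heilmannlieb} related the Ising model in a field to
monomer-dimer systems, and obtained another proof of the Lee--Yang theorem.
Later, McQuillan~\cite{mcquillan} studied general matching gadgets with
weights on both edges and nodes, and determined which functions of three
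bits they realize. His node weights may vanish, so the target of his
reductions is perfect matchings. To reach unrestricted matchings, every
node weight should be positive.

The proof in~\cite{huberlaw} first makes the graph cubic. This takes three
lemmas, for degree 1, degree 2, and degree above 3, each with its own rule
for recovering the sample. Every node is then replaced by a weighted $K_4$.
Two more lemmas treat zero and positive field, the latter by solving four
nonlinear equations for the weights. Here one lemma replaces all five.
It gives the following.
\begin{itemize}
\item With zero field, the subgraphs world is a marginal of the perfect
matching distribution on a graph of linear size and maximum degree 3.
\item With positive field, it is a marginal of the matching distribution
on the same graph. The weights are explicit, and at most quadratic in the
ratio of degree to field.
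\end{itemize}

The idea is that one edge already behaves like an Ising node of degree 2.
Give the edge weight $1-a^2$, and charge $a$ for each unmatched endpoint.
When zero, one, or two endpoints are deleted, the total weight of the
matchings is $1$, $a$, or $1$. Triangles add parities, so they assemble
such edges into a node of any degree.

The triangles are Fisher's, and at zero field the construction is a minor
variant of his. The use of monomers to represent a field goes back to
Heilmann and Lieb. I have not compared the weights below with theirs, and
claim no priority for the identity between partition functions. Sharing a
field equally among several pieces extends the node splitting
in~\cite{huberlaw}. What is offered here is the direct proof of the
sampling theorem, which uses no result from these papers. The two
reductions between bipartite matching problems that also appear
in~\cite{huberlaw} are independent of this theorem and are not revisited.

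Section~\ref{SEC:models} defines the distributions, and
Section~\ref{SEC:gadget} builds the gadget. The theorem is stated and
proved in Section~\ref{SEC:reduction}.
Section~\ref{SEC:consequences} recovers its algorithmic applications.

\section{The models}
\label{SEC:models}

Each model assigns nonnegative weights to a finite set of configurations.
The sum of the weights is the \emph{partition function} $Z$, and dividing
by $Z$ gives a distribution $\pi$. Empty products equal 1.

\paragraph{The subgraphs world}
Let $G=(V,E)$ be a finite graph with edge weights $\lambda:E\to[0,1]$ and
magnetic field $\mu:V\to[0,1]$. For $x\in\{0,1\}^E$, let $\deg_x(i)$ count
the edges $e$ at $i$ with $x(e)=1$. The weight
\[
w_\on{subs}(x)=\prod_{e:\,x(e)=1}\lambda(e)
               \prod_{i:\,\deg_x(i)\text{ odd}}\mu(i)
\]
defines $Z_\on{subs}$ and $\pi_\on{subs}$. The empty subgraph shows that
$Z_\on{subs}\ge1$. Isolated nodes do not affect the weight, so assume there
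are none.

\paragraph{Matchings and perfect matchings}
Let $H$ be a graph with nonnegative edge weights $b$ and node weights $a$.
A \emph{matching} $M$ is a set of pairwise disjoint edges, and its weight is
\begin{equation}
\label{EQN:md}
w(M)=\prod_{e\in M}b(e)\prod_{v\text{ not covered by }M}a(v).
\end{equation}
Write $Z(H)$ for the sum of these weights. When all node weights are 1,
this is the usual model of edge-weighted matchings, denoted by
$\pi_\on{mat}$ and $Z_\on{mat}$. When all node weights are 0, only the
\emph{perfect} matchings, those covering every node, contribute. That model
is denoted by $\pi_\on{permat}$ and $Z_\on{permat}$.

\section{Building a node from edges and triangles}
\label{SEC:gadget}

Fix $a\in[0,1]$ and give every node weight $a$. A \emph{link} is an edge of
weight $1-a^2$. For $d\ge2$, define a graph $H_d$ with $d$ ordered
\emph{terminals} as follows.

The graph $H_2$ is a single link, and both endpoints are terminals. To
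obtain $H_{d+1}$ from $H_d$, let $r$ be the last terminal. Add two links
$\{p,p'\}$ and $\{q,q'\}$ on four new nodes, and join $p,q,r$ in a triangle
whose edges have weight 1. In the list of terminals, replace $r$ by $p',q'$.
See Figure~\ref{FIG:gadget}.

Thus $H_d$ has $4d-6$ nodes and $5d-9$ edges, of which $2d-3$ are links.
The terminals have degree 1, and the other nodes have degree 3.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  term/.style={circle,draw,fill=white,inner sep=2pt},
  inn/.style={circle,fill,inner sep=2pt},
  lk/.style={line width=2pt}]
\node[term] (s0) at (0,0) {};
\node[term,label=above:$r$] (r0) at (1.5,0) {};
\draw[lk] (s0)--(r0);
\node at (3,0) {$\Rightarrow$};
\node[term] (s) at (4.5,0) {};
\node[inn,label=above:$r$] (r) at (6,0) {};
\node[inn,label=above:$p$] (p) at (7.2,0.7) {};
\node[inn,label=below:$q$] (q) at (7.2,-0.7) {};
\node[term,label=above:$p'$] (pp) at (8.7,0.7) {};
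\node[term,label=below:$q'$] (qq) at (8.7,-0.7) {};
\draw[lk] (s)--(r) (p)--(pp) (q)--(qq);
\draw (r)--(p)--(q)--(r);
\end{tikzpicture}
\caption{From $H_2$ to $H_3$. Thick edges have weight $1-a^2$, thin edges
have weight 1, and all nodes have weight $a$. Terminals are hollow.}
\label{FIG:gadget}
\end{figure}

For $x\in\{0,1\}^d$, let $f_d(x)$ be the partition function of $H_d$ after
deleting the $j$th terminal for every $j$ with $x_j=1$. A deleted terminal
stands for one that is matched outside the gadget.

\begin{lem}
\label{LEM:gadget}
For all $d\ge2$ and $x\in\{0,1\}^d$,
\begin{equation}
\label{EQN:gadget}
f_d(x)=\frac12\sum_{\sigma=\pm1}(1+a\sigma)^{2d-3}\,\sigma^{x_1+\cdots+x_d}.
\end{equation}
\end{lem}

\begin{proof}
For a single link,
\[
f_2(0,0)=a^2+(1-a^2)=1,\qquad f_2(0,1)=f_2(1,0)=a,\qquad f_2(1,1)=1,
\]
which is (\ref{EQN:gadget}) for $d=2$.

Now consider the triangle added to form $H_{d+1}$. Its four matchings cover
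the four even subsets of $\{p,q,r\}$, one each. These subsets have indicator
vectors $(y,z,y\oplus z)$, where $y,z\in\{0,1\}$ and $\oplus$ is addition
modulo 2. Once the matching in the triangle is fixed, the rest is chosen
independently in $H_d$ and in the two new links, avoiding the covered nodes.
Hence
\[
f_{d+1}(x)=\sum_{y,z\in\{0,1\}}
 f_d(x_1,\ldots,x_{d-1},y\oplus z)\,f_2(y,x_d)\,f_2(z,x_{d+1}).
\]
Substitute (\ref{EQN:gadget}) for $f_d$. Since
$\sigma^{y\oplus z}=\sigma^y\sigma^z$, the sums over $y$ and $z$ separate.
The first is $\sum_y\sigma^yf_2(y,x_d)=(1+a\sigma)\sigma^{x_d}$, and the
second is likewise $(1+a\sigma)\sigma^{x_{d+1}}$. This gives
(\ref{EQN:gadget}) for $d+1$.
\end{proof}

\section{Reducing the subgraphs world to both matching models}
\label{SEC:reduction}

For each node $i$ of $G$, write $\mu(i)=\tanh h_i$ with $h_i\in[0,\infty]$,
where $\tanh\infty=1$. Set
\[
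d_i=\max\{\deg(i),2\},\qquad k_i=2d_i-3,\qquad a_i=\tanh(h_i/k_i).
\]
Replace $i$ by a copy of $H_{d_i}$ with parameter $a_i$. For each edge
$e=\{i,j\}$ of $G$, add an edge $\phi(e)$ of weight $\lambda(e)$ between a
terminal of the gadget of $i$ and a terminal of the gadget of $j$, using no
terminal twice. (A node of degree 1 leaves one terminal unused.)

Call the result $G'=(V',E')$, with node weights $a$ and edge weights $b$.
Its degrees are at most 3. Summing the sizes of the gadgets gives
\[
\#V'\le 8\,\#E,\qquad \#E'\le 11\,\#E.
\]
For a matching $M$ of $G'$, define $X_M\in\{0,1\}^E$ by setting $X_M(e)=1$
exactly when $\phi(e)\in M$. Finally, put
$c_i=\frac12[(1+a_i)^{k_i}+(1-a_i)^{k_i}]>0$.

\begin{thm}
\label{THM:main}
For every field $\mu$, if $M$ is drawn from the weights (\ref{EQN:md}) on
$G'$, then $X_M\sim\pi_\on{subs}$. In particular:
\begin{enumerate}
\item[(a)] Suppose $\mu$ is identically zero. If $M\sim\pi_\on{permat}$ on
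$G'$ with edge weights $b$, then $X_M\sim\pi_\on{subs}$. Moreover,
$Z_\on{permat}=Z_\on{subs}$.
\item[(b)] Suppose $\mu$ is everywhere positive. If $M\sim\pi_\on{mat}$ on
$G'$ with edge weights
\[
\lambda'(\{u,v\})=\frac{b(\{u,v\})}{a(u)a(v)},
\]
then $X_M\sim\pi_\on{subs}$. Moreover,
$Z_\on{mat}=Z_\on{subs}\prod_ic_ia_i^{-2k_i}$ and
$0\le\lambda'\le\max_i(k_i/\mu(i))^2$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{LEM:gadget}, the gadget of $i$ has partition function $c_i$
when an even number of terminals is deleted. When an odd number is deleted,
its partition function is
\[
\tfrac12\left[(1+a_i)^{k_i}-(1-a_i)^{k_i}\right]=c_i\tanh h_i=c_i\mu(i).
\]
The first equality follows from
$1\pm a_i=e^{\pm h_i/k_i}/\cosh(h_i/k_i)$ for finite $h_i$, and is immediate
when $a_i=1$.

Fix $x\in\{0,1\}^E$. A matching with $X_M=x$ consists of the disjoint edges
$\phi(e)$ with $x(e)=1$, together with an arbitrary matching of what remains
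of each gadget. The gadget of $i$ has lost $\deg_x(i)$ terminals, so
\[
\sum_{M:\,X_M=x}w(M)=w_\on{subs}(x)\prod_ic_i.
\]
Summing over $x$ gives $Z(G')=Z_\on{subs}\prod_ic_i>0$, and dividing gives
$X_M\sim\pi_\on{subs}$.

In case (a), every $a_i$ is 0 and every $c_i$ is 1, so this is already the
claim. In case (b), all node weights are positive and
\[
\prod_{e\in M}\lambda'(e)=w(M)\Big/\prod_{v\in V'}a(v)
 =w(M)\prod_ia_i^{-2k_i}.
\]
The last product does not depend on $M$, so the distribution is unchanged
and $Z_\on{mat}$ is as stated. The bound on $\lambda'$ holds because
$0\le b\le1$, while $a_i\ge\mu(i)/k_i$ by concavity of $\tanh$ on
$[0,\infty)$.
\end{proof}

On a cubic graph, each gadget has six nodes and six edges, compared with
four nodes and six edges in~\cite{huberlaw}. The weights are at most
$9\max_i\mu(i)^{-2}$, which is also how the weights in~\cite{huberlaw} grow
for small fields. The bound $3\max_i\mu(i)^{-2}$ quoted there covers the
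edges inside each $K_4$. The edges between the copies of $K_4$ have weight
$\lambda(\{i,j\})\alpha(i)\alpha(j)$ in the notation of that paper, and its
cubic equation gives $\mu(i)\alpha(i)\to3$ as $\mu(i)\to0$.

\section{Consequences of the reduction}
\label{SEC:consequences}

The proof of the theorem is complete. This section checks, by known
arguments, that two applications in~\cite{huberlaw} carry over. Put
$n=\#V$. Both use the standard identity
\begin{equation}
\label{EQN:spins}
Z_\on{subs}=2^{-n}\sum_{\sigma\in\{-1,1\}^V}\
 \prod_{e=\{i,j\}\in E}(1+\lambda(e)\sigma_i\sigma_j)
 \prod_{i\in V}(1+\mu(i)\sigma_i).
\end{equation}
To verify it, expand the product over edges. The average of
$\sigma_i^m(1+\mu(i)\sigma_i)$ is 1 for even $m$ and $\mu(i)$ for odd $m$.
If $\lambda(e)=\tanh J_e$, it follows that the Ising model with finite
couplings $J_e$ and fields $h_i$ has partition function
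$2^nZ_\on{subs}\prod_e\cosh J_e\prod_i\cosh h_i$.

\paragraph{Small or partly vanishing fields}
Following~\cite{js93}, raise the field to
$\tilde\mu(i)=\max\{\mu(i),1/n\}$. Draw $X$ for this field using
Theorem~\ref{THM:main}(b), and accept it with probability
$\prod_{i:\deg_X(i)\text{ odd}}\mu(i)/\tilde\mu(i)$. An accepted draw has
the distribution for $\mu$. The chance of acceptance is
$Z_\on{subs}(\mu)/Z_\on{subs}(\tilde\mu)$. This is at least $\exp(-1)$ by
(\ref{EQN:spins}), because
$1+\tilde\mu(i)\sigma_i\le(1+1/n)(1+\mu(i)\sigma_i)$. So for any field, an
expected constant number of draws from $\pi_\on{mat}$ suffices, with
polynomially bounded edge weights.

\paragraph{Deterministic approximation}
Bayati, Gamarnik, Katz, Nair and Tetali~\cite{bayati} gave a deterministic
approximation scheme for matchings in graphs of bounded degree. Since the
edge weights here are not all equal, their argument is repeated below, using
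a change of variable from~\cite{sssy}.

\begin{cor}
Fix $\Delta$ and $\mu_0>0$. If $G$ has maximum degree at most $\Delta$ and
$\mu\ge\mu_0$, then for $\epsilon\in(0,1)$ the value $Z_\on{subs}$ can be
approximated deterministically within a factor $\exp(\epsilon)$ using
$(n/\epsilon)^{O(\Delta/\mu_0)}$ arithmetic operations.
\end{cor}

\begin{proof}
By Theorem~\ref{THM:main}(b), it suffices to approximate $Z_\on{mat}$ on
$G'$. The total edge weight at any node is at most $W=3(2\Delta/\mu_0)^2$.
The weights may be rounded down to $O(\log(\#E'/\epsilon))$ binary places,
since $0\le\partial\ln Z_\on{mat}/\partial\lambda'(e)\le1$.

For a node $v$ of an induced subgraph $K$, let
$p(K,v)=Z_\on{mat}(K-v)/Z_\on{mat}(K)$. Sorting matchings by the partner of
$v$ gives
\[
p(K,v)=\frac1{1+A},\qquad A=\sum_u\lambda'(\{u,v\})\,p_u,\qquad
p_u=p(K-v,u),
\]
where $u$ runs over the neighbors of $v$ in $K$. In the variables
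$t=\ln(2/p-1)\in[0,\ln(1+2W)]$, the recursion reads $t=\ln(1+2A)$, and
\[
\sum_u\left|\frac{\partial t}{\partial t_u}\right|
=\frac{2A-\sum_u\lambda'(\{u,v\})p_u^2}{1+2A}
\le1-\frac{1+A^2/W}{1+2A}
\le1-\frac1{1+\sqrt W}.
\]
The first inequality is Cauchy--Schwarz, and the second uses
$2A\le\sqrt W(1+A^2/W)$.

Stop the recursion at depth $s$, using the value $p=1$ there. This costs
$O(3^s)$ operations. By the mean value theorem the error in $t$, and hence
in $\ln p$, is at most $\exp(-s/(1+\sqrt W))\ln(1+2W)$. Deleting the nodes
one at a time expresses $1/Z_\on{mat}$ as a product of $\#V'$ such ratios.
Thus $s=\lceil(1+\sqrt W)\ln(2\,\#V'\ln(1+2W)/\epsilon)\rceil$ makes the
total truncation error in $\ln Z_\on{mat}$ at most $\epsilon/2$. The running
time is as claimed, up to a factor depending only on $\Delta$ and $\mu_0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bayati}
M.~Bayati, D.~Gamarnik, D.~Katz, C.~Nair, and P.~Tetali.
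\newblock Simple deterministic approximation algorithms for counting matchings.
\newblock In {\em Proc. 39th ACM Symp. on Theory of Computing}, pages
122--127, 2007.

\bibitem{fisher}
M.~E. Fisher.
\newblock On the dimer solution of planar {I}sing models.
\newblock {\em J. Math. Phys.}, 7:1776--1781, 1966.

\bibitem{heilmannlieb}
O.~J. Heilmann and E.~H. Lieb.
\newblock Theory of monomer-dimer systems.
\newblock {\em Commun. Math. Phys.}, 25:190--232, 1972.

\bibitem{huberlaw}
M.~L. Huber and J.~Law.
\newblock Reducing the {I}sing model to matchings.
\newblock arXiv:0907.0477, 2009.

\bibitem{js89}
M.~Jerrum and A.~Sinclair.
\newblock Approximating the permanent.
\newblock {\em SIAM J. Comput.}, 18:1149--1178, 1989.

\bibitem{js93}
M.~Jerrum and A.~Sinclair.
\newblock Polynomial-time approximation algorithms for the {I}sing model.
\newblock {\em SIAM J. Comput.}, 22:1087--1116, 1993.

\bibitem{mcquillan}
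C.~McQuillan.
\newblock Approximating {H}olant problems by winding.
\newblock arXiv:1301.2880, 2013.

\bibitem{sssy}
A.~Sinclair, P.~Srivastava, D.~\v{S}tefankovi\v{c}, and Y.~Yin.
\newblock Spatial mixing and the connective constant: optimal bounds.
\newblock {\em Probab. Theory Related Fields}, 168:153--197, 2017.
arXiv:1410.2595.

\end{thebibliography}

\end{document}
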